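# COMPLETENESS AND A DEPTH HIERARCHY FOR DEEP CONVOLUTIONAL NEURAL NETWORKS WITH BANDLIMITED FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep convolutional neural networks (DCNNs) of scattering type are known to be stable under deformations. We ask whether their features determine the input when all filters, including the output filter, are bandlimited. Under two conditions on the frequency supports, we prove that a generic $f\in L^2(\mathbb R^d)$ is determined exactly, and that the frequency-decreasing paths suffice. We then find how many layers a stable reconstruction needs. For an explicit B-spline frame with $Q$ bands per octave, $m$ layers recover a typical periodic signal of bandwidth up to $2(Q/2)^m$ with a condition number polynomial in $Q$. Beyond bandwidth $Q^{m+\varepsilon}$, the condition number is at least exponential in a power of $Q$, even if all paths of length at most $m$ are used.

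***Index Terms***— Deep convolutional neural networks, scattering transform, invertibility, phase retrieval, partition of unity, depth separation

## 1. INTRODUCTION

A feature extractor placed in front of a classifier should react little to small deformations of its input, and it should keep different inputs apart. For the DCNNs of [1, 2], the first property is well studied. Koller, Großmann, Mönich, and Boche [3] proved deformation stability on a Sobolev space and, in a weak form, on $L^2(\mathbb R^d)$. Sharp Sobolev thresholds for wave-packet filters were found in [4]. The authors of [3] also proposed bandlimited filters built from partitions of unity, and they pointed to the influence of the frame on the number of layers that an implementation needs.

The second property, and with it the question of depth, has mostly been approached through energy [5, 6, 7, 8]. But a nonlinear map can conserve energy and still identify many signals. We study the question directly: do the features determine the signal, and from which depth on?

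If the Fourier transform of the output filter has no zeros, a single unstable deconvolution returns the input. The question has content for a bandlimited output filter, which is the case in which the features can be subsampled without loss. The usual argument is that each layer recovers what the averaging in the previous layer removed. This recursion has no evident starting point, because the last layer is averaged as well.

We observe that the envelope of a bandlimited function, although in general not bandlimited, is determined by its low frequencies. This makes the recursion finite and leads to two results.

- **Completeness (Theorem 3).** For every frame that satisfies two support conditions, in every dimension, the features along frequency-decreasing paths determine a generic signal among all of $L^2(\mathbb R^d)$. These are the paths that implementations keep [9, 10].
- **Depth hierarchy (Theorem 10).** For a B-spline frame with $Q$ bands per octave, $m$ layers stably encode typical periodic signals up to a bandwidth of order $Q^m$. This is optimal up to logarithmic factors. For every $m$, there are bandwidths at which $m+1$ layers are polynomially well-conditioned and $m$ layers are not.

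### 1.1. Notation and definitions

We write $e_\xi(x):=e^{2\pi i\langle \xi,x\rangle}$ and $\hat f(\omega):=\int f\,\overline{e_\omega}$. The *spectrum* of $f$ is the support of $\hat f$, and $f$ is *bandlimited* if its spectrum is compact. A *trigonometric polynomial* is a finite linear combination of the $e_\xi$, $\xi\in\mathbb R^d$. For $L>0$, we put $\varphi_L:=\varphi(\cdot/L)$.

A Borel subset of a separable Banach space is *prevalent* if some compactly supported probability measure gives full measure to all of its translates. This is the standard substitute for "almost every" in infinite dimensions. Prevalent sets are dense, and countable intersections of prevalent sets are prevalent [11]. We call a set *generic* if it is a prevalent $G_\delta$ set. Such a set is also residual in the sense of Baire.

## 2. THE NETWORK ARCHITECTURE

We use the architecture of [3].

**Definition 1** (Admissible frame)**.** *A countable family $\{h_{\rm out}\}\cup\{h_\lambda\}_{\lambda\in\Lambda}\subset L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ is an admissible frame if, for some $A>0$,*
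$$A\le|\hat h_{\rm out}|^2+\sum_{\lambda\in\Lambda}|\hat h_\lambda|^2\le1\quad\text{a.e.}$$

A path is a finite sequence in $\Lambda$. Starting from $\mathrm U[\emptyset]f:=f$, let
$$\mathrm W[(p,\lambda)]f:=\mathrm U[p]f\star h_\lambda,\qquad \mathrm U[(p,\lambda)]f:=|\mathrm W[(p,\lambda)]f|,\qquad \mathrm S[p]f:=\mathrm U[p]f\star h_{\rm out}.$$
Only the features $\mathrm S[p]f$ are observed. For a set $\mathcal Q$ of paths, we write $\mathrm S[\mathcal Q]f:=\{\mathrm S[p]f\}_{p\in\mathcal Q}$ and denote the norm of $\ell^2(\mathcal Q;L^2)$ by $\mathrm E_2$. Each $\mathrm W[p]$ is positively homogeneous and 1-Lipschitz on $L^2$, and by [2],
$$\mathrm E_2(\mathrm S[\mathcal Q]f-\mathrm S[\mathcal Q]\tilde f)\le\|f-\tilde f\|_2.\tag{1}$$
The stability theorems of [3] rest on (1). We are looking for converses to it.

The *bands* of the frame are the open sets $\Omega_{\rm out}:=\{\hat h_{\rm out}\ne0\}$ and $\Omega_\lambda:=\{\hat h_\lambda\neq0\}$.

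**Definition 2** (Descending frame)**.** *Consider an admissible frame whose bands are bounded, nonempty, and cover $\mathbb R^d$. Let each $\lambda$ have a scale $\operatorname{sc}(\lambda)\in\{1,2,\dots\}$, with finitely many $\lambda$ per scale, and put*
$$\Omega_{<n}:=\Omega_{\rm out}\cup\bigcup_{\operatorname{sc}(\mu)<n}\Omega_\mu .$$
*The frame is descending if the following holds for every $\lambda$, with $n=\operatorname{sc}(\lambda)$.*

1. *$\Omega_\lambda-\Omega_\lambda\subset\Omega_{<n}$.*
2. *There are a unit vector $\nu_\lambda$ and a number $c_\lambda$ such that*
$$0<a_\lambda:=\inf_{\omega\in\Omega_\lambda}\langle\omega,\nu_\lambda\rangle<c_\lambda,\qquad\{\omega\in\Omega_\lambda\mid\langle\omega,\nu_\lambda\rangle<c_\lambda\}\subset\Omega_{<n}.$$

*It is half-overlapping if, in addition, $2c_\lambda\ge a_\lambda+\sup_{\omega\in\Omega_\lambda}\langle\omega,\nu_\lambda\rangle$ for all $\lambda$.*

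The first condition limits the width of a band. The second says that each band lies on one side of the origin and that lower bands overlap its inner edge, by any positive amount. The frame need not be tight, and the shapes of the filters are arbitrary. Section 5 gives examples.

A path is *decreasing* if its scales decrease strictly. Let $\mathcal D$ be the set of decreasing paths, including $\emptyset$. Let $\mathcal D_{<n}$ be the finite subset of those whose scales are all less than $n$.

## 3. COMPLETENESS

**Theorem 3** (Completeness on $L^2(\mathbb R^d)$)**.** *For every descending frame, there is a generic set $\mathcal G\subset L^2(\mathbb R^d)$ such that for all $f\in\mathcal G$, all $\tilde f\in L^2(\mathbb R^d)$, and all $n$,*
$$\mathrm S[\mathcal D_{<n}]f=\mathrm S[\mathcal D_{<n}]\tilde f\quad\Longrightarrow\quad (f-\tilde f)^\wedge=0\ \text{ a.e. on }\Omega_{<n}.\tag{2}$$
*In particular, $\mathrm S[\mathcal D]f=\mathrm S[\mathcal D]\tilde f$ implies $f=\tilde f$. For every $s\geq0$, the set $\mathcal G\cap H^s(\mathbb R^d)$ is generic in the Sobolev space $H^s(\mathbb R^d)$.*

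*If the frame is half-overlapping, then (2) also holds for every $f$ such that no $(\mathrm U[p]f)^\wedge$, $p\in\mathcal D$, vanishes on a nonempty open set.*

Each bounded part of the spectrum is thus fixed by finitely many features, and not even a global phase remains free. Some signals have to be excluded. If no band meets the spectra of both $f_1$ and $f_2$, and $\Omega_{\rm out}$ misses that of $f_2$, then all the signals $f_1+e^{it}f_2$ have the same features.

### 3.1. Inverting one layer

The first lemma undoes the averaging. It is Beurling's monotonicity argument for companded signals [12], applied to the square root.

**Lemma 4** (Envelope recovery)**.** *Let $\Omega$ be open and bounded, and let the Fourier transforms of $g,\tilde g\in L^2$ vanish outside $\Omega$. Let $P$ be the orthogonal projection onto the frequencies in $\Omega-\Omega$. Then $u=|g|$ and $\tilde u=|\tilde g|$ satisfy*
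$$\|u^2-\tilde u^2\|_2\le\|u+\tilde u\|_\infty\,\|P(u-\tilde u)\|_2 .$$
*The same holds for 1-periodic functions and a finite set $\Omega\subset\mathbb Z$.*

*Proof.* The function $u^2-\tilde u^2=g\bar g-\tilde g\bar{\tilde g}$ lies in the range of $P$. Hence
$$\|u^2-\tilde u^2\|_2^2\le\|u+\tilde u\|_\infty\int(u+\tilde u)(u-\tilde u)^2=\|u+\tilde u\|_\infty\,\langle u^2-\tilde u^2,P(u-\tilde u)\rangle .$$
Now apply the Cauchy–Schwarz inequality. □

Next, we undo the modulus. Fix a real bandlimited Schwartz function $\psi\not\equiv0$ with $\psi(0)=0$. Being analytic, $\psi$ vanishes only on a null set.

**Definition 5** (Carrier)**.** *A function $g\in L^2(\mathbb R^d)$ has a carrier at $\xi$ if there are numbers $\alpha=\alpha(L)>0$ such that*
$$\|\psi_L\,(\alpha g-e_\xi)\|_2=o(L^{d/2})$$
*along some sequence $L\to\infty$.*

**Lemma 6** (Phase recovery)**.** *Let $g,\tilde g\in L^2(\mathbb R^d)$ be bandlimited with $|g|=|\tilde g|$. Let the spectrum of $g-\tilde g$ lie in $\{\langle\omega,\nu\rangle\ge c\}$, where $\nu$ is a unit vector. Then $g=\tilde g$ in each of the following cases.*

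*(a) The function $g$ has a carrier at some $\xi$ with $\langle\xi,\nu\rangle<c$.*

*(b) Both spectra lie in a slab $a\le\langle\omega,\nu\rangle\le b$ with $a<b$ and $a+b\le 2c$, and the spectrum of $g$ meets $\{\langle\omega,\nu\rangle=a\}$.*

*Proof.* Put $w=g-\tilde g$ and $s=g+\tilde g=2g-w$, and suppose that $w\ne0$. The equality of the moduli reads
$$|w|^2=2\operatorname{Re}(g\bar w),\qquad\text{that is,}\qquad\operatorname{Re}(s\bar w)=0.\tag{3}$$

(a) We show that $w$ oscillates faster than its spectrum allows. For large $L$, the spectra of $\psi_L^2e_\xi$ and $w$ are disjoint. By (3),
$$\|\psi_L\alpha w\|_2^2=2\operatorname{Re}\int\psi_L^2(\alpha g-e_\xi)\,\alpha\bar w\le2\|\psi_L(\alpha g-e_\xi)\|_2\|\psi_L\alpha w\|_2 .$$
Therefore $F:=\psi_L(\alpha s-2e_\xi)$ has norm $o(L^{d/2})$ along the sequence of Definition 5.

Choose $x_0$ with $w(x_0)\ne0$. Choose $\kappa\in\mathbb R$, $\sigma,\eta>0$, and a neighborhood $\Gamma$ of $\nu$ in the unit sphere such that, for $\vartheta\in\Gamma$ and $\omega$ in the spectrum of $w$,
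$$|\langle\omega,\vartheta\rangle-\kappa|\le\sigma,\qquad\langle\xi,\vartheta\rangle\le\kappa-\sigma-\eta .$$
Put $T=1/\eta$. Call $x$ *good* if $|\alpha s-2e_\xi|\le1$ on the closed ball of radius $T$ about $x$, and *bad* otherwise.

The spectrum of $F$ lies in a fixed ball, so $F=F\star K$ for a fixed Schwartz function $K$. Young's inequality gives
$$\int\sup_{|y|\le T}|F(x+y)|^2\,dx\le C\|F\|_2^2=o(L^d).$$
For fixed $\varepsilon>0$ and large $L$, this supremum is at least $\varepsilon^2$ at every bad point with $|\psi_L(x)|\ge2\varepsilon$. Since $\psi\neq0$ a.e., the bad points within distance $L$ of $x_0$ have measure $o(L^d)$. By polar coordinates, there is $\vartheta=\vartheta(L)\in\Gamma$ such that $x_0+t\vartheta$ is good for all $t\in[-L,L]$ outside a set of measure $o(L)$.

Define
$$\gamma(t):=\overline{w(x_0)}\,e^{-2\pi i\kappa t},\qquad\phi(t):=\operatorname{Re}\big(\gamma(t)\,w(x_0+t\vartheta)\big).$$
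Then $\phi$ extends to an entire function with $|\phi(z)|\le\|\hat w\|_1^2\,e^{2\pi\sigma|\operatorname{Im}z|}$ and $\phi(0)=|w(x_0)|^2$. Let $N(r)$ count its zeros in $[-r,r]$. Jensen's formula yields, uniformly in $\vartheta$,
$$\int_0^L\frac{N(r)}r\,dr\le4\sigma L+O(1).\tag{4}$$

Suppose that $x_0+t_0\vartheta$ is good. On $[t_0-T,t_0+T]$, the function $\gamma(t)s(x_0+t\vartheta)$ has no zeros, and its argument drops by at least $4\pi(\sigma+\eta)T-\pi/3$. It is therefore real at no fewer than $4(\sigma+\eta)T-2=(4\sigma+2\eta)T$ points. By (3), each of these points is a zero of $\phi$. Integrating this count over the good $t_0\in[-r,r]$ gives
$$N(r+T)\ge(4\sigma+2\eta)\,r-o(L),\qquad 0\le r\le L .$$
For every $\varepsilon\in(0,1)$, the part of the integral in (4) over $[\varepsilon L,L]$ is then at least $(4\sigma+2\eta)(1-\varepsilon)L-o(L)$. For small $\varepsilon$, this contradicts (4).

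(b) Project the spectra of $s$ and $w$ onto $\nu$. The convex hulls of the projections are intervals $[a,b_s]$ and $[c_w,b_w]$ with $b_s\le b$ and $c\le c_w<b_w$. The last inequality is strict because $w\in L^2\setminus\{0\}$.

By the Titchmarsh–Lions theorem [13, Theorem 4.3.3], the convex hulls of compact supports add under convolution. So the corresponding interval for $s\bar w$ is $[a-b_w,\,b_s-c_w]$. By (3), it is symmetric about $0$. Hence $b_w+c_w=a+b_s\le2c$, a contradiction. □

### 3.2. Generic signals have carriers in all layers

Lemma 6 will be applied to the inner signals $\mathrm W[p]f$, which cannot be prescribed freely. We first show that they can be steered towards a pure wave. Since the filters are integrable, $\mathrm W[p]$ also acts on bounded functions.

**Lemma 7.** *Consider a descending frame and a path $p$ with last index $\lambda$. Let $\mathcal A_p$ be the uniform closure of $\{\mathrm W[p]r\mid r\text{ a trigonometric polynomial}\}$. There is a nonempty open set $O\subset\Omega_\lambda\cap\{\langle\omega,\nu_\lambda\rangle<c_\lambda\}$ such that $\mathcal A_p$ contains all trigonometric polynomials with frequencies in $O$.*

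*Proof.* For paths of length one, this is clear. Let $p=(p',\lambda)$, and let $O'$ be the set for $p'$. The closed cone $\mathcal A_p$ contains $|g|\star h_\lambda$ for every $g\in\mathcal A_{p'}$.

Fix $\xi\in O'$ and $\zeta\in\overline{\Omega_\lambda}$ with $\langle\zeta,\nu_\lambda\rangle=a_\lambda$. Choose an integer $N\ge2$ with $\xi\pm\zeta/N\in O'$. Choose $0<\delta<\min(a_\lambda/N,\,c_\lambda-a_\lambda)$ such that $O'$ contains the ball of radius $\delta$ about $\xi$. For $0<t<1$, put
$$z:=e_{\zeta/N},\qquad g_t:=e_\xi\,\bar z\,(1+tz)^2 .$$
The frequencies of $g_t$ lie in $O'$. The modulus $|g_t|=|1+tz|^2$ has only the frequencies $0,\pm\zeta/N$, so $|g_t|\star h_\lambda=0$. The phase, in contrast, has infinitely many harmonics:
$$\frac{e_\xi\,\bar g_t}{|g_t|}=\frac{z+t}{1+tz}=t+(1-t^2)\sum_{k\ge1}(-t)^{k-1}z^k .$$

Let $v$ be a trigonometric polynomial whose frequencies have length less than $\delta$. Then $g_t+\varepsilon e_\xi v\in\mathcal A_{p'}$. As $\varepsilon\downarrow0$, uniformly,
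$$\varepsilon^{-1}|g_t+\varepsilon e_\xi v|\star h_\lambda\ \longrightarrow\ \operatorname{Re}\Big(\frac{z+t}{1+tz}\,v\Big)\star h_\lambda=\frac{1-t^2}2\sum_{k\ge N}(-t)^{k-1}(z^kv)\star h_\lambda .$$
The equality holds because the frequencies of $z^kv$ for $k<N$, and of $\bar z^k\bar v$ for $k\ge0$, satisfy $\langle\omega,\nu_\lambda\rangle<a_\lambda$.

Replace $v$ by $2(-t)^{1-N}v$ and let $t\downarrow0$. This gives $(e_\zeta v)\star h_\lambda\in\mathcal A_p$. Hence $O=\{\omega\in\Omega_\lambda\mid|\omega-\zeta|<\delta\}$ has the required property. □

For each nonempty $p\in\mathcal D$, fix a point $\xi_p$ of this set $O$, and define
$$\mathcal G:=\{f\in L^2(\mathbb R^d)\mid \mathrm W[p]f\text{ has a carrier at }\xi_p\text{ for all }p\in\mathcal D\setminus\{\emptyset\}\}.$$

**Lemma 8.** *For every $s\ge0$, the set $\mathcal G\cap H^s(\mathbb R^d)$ is generic in $H^s(\mathbb R^d)$.*

*Proof.* The set $\mathcal G$ is the intersection, over $p$ and integers $k\geq1$, of the open sets
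$$\mathcal G_{p,k}:=\big\{f\ \big|\ \|\psi_L(\alpha\mathrm W[p]f-e_{\xi_p})\|_2<L^{d/2}/k\ \text{ for some }L>k,\ \alpha>0\big\}.$$
It suffices to show that each $\mathcal G_{p,k}\cap H^s$ is prevalent.

Choose a bandlimited Schwartz function $\chi\ge0$ with $\|\psi(\chi-1)\|_2\le1/(6k)$. By Lemma 7, there is a trigonometric polynomial $r$ such that, for all $L$,
$$\|\psi_L(\chi_L\mathrm W[p]r-e_{\xi_p})\|_2\le L^{d/2}/(3k).\tag{5}$$
For a Schwartz function $\varphi$ and $h\in L^1$, we have
$$(\varphi_Lu)\star h-\varphi_L(u\star h)=\int h(y)\big(\varphi_L(\cdot-y)-\varphi_L\big)u(\cdot-y)\,dy .$$
By dominated convergence, the $L^2$-norm of this expression is at most $o(L^{d/2})\|u\|_\infty$, and also at most $o(1)\|u\|_2$, with rates independent of $u$. We apply these bounds in each layer of $p$, using $\chi\geq0$ and $|\hat h_\lambda|\le1$. This gives
$$\|\mathrm W[p](\chi_Lr)-\chi_L\mathrm W[p]r\|_2=o(L^{d/2}),\tag{6}$$
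$$\|\psi_L(\mathrm W[p](f+v)-\mathrm W[p]v)\|_2\le\|\psi_Lf\|_2+o(1)\|f\|_2,\tag{7}$$
where (7) is uniform in $f,v\in L^2$.

Fix an integer $l\ge1$. For $L\ge1$, the functions $v^{(L)}:=\varepsilon L^{-d/2}\chi_Lr$ have spectra in a fixed ball. So we can choose $\varepsilon>0$ such that they all have $H^s$-norm at most $2^{-l}$. Take $\alpha=L^{d/2}/\varepsilon$. By (5)–(7), there is $L_0$ such that
$$L\ge L_0,\quad\|f\|_2\le l,\quad\|\psi_Lf\|_2\le\varepsilon/(3k)\quad\Longrightarrow\quad f+v^{(L)}\in\mathcal G_{p,k}.$$
Since $\psi(0)=0$, the function $\sum_{j\ge0}\psi_{2^j}^2$ is bounded. Hence, if $\|f\|_2\le l$, the third condition fails for at most $C(kl/\varepsilon)^2$ dyadic values of $L$. Let $v_l:=v^{(L)}$, where $L$ is uniformly distributed on a sufficiently large finite set of dyadic numbers above $L_0$. Then
$$\mathbb P(f+v_l\notin\mathcal G_{p,k})\le1/l\qquad\text{whenever }\|f\|_2\le l .$$

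Take the $v_l$ independent. The law of $v=\sum_lv_l$ has compact support in $H^s$. For any $f$ and any $l\ge\|f\|_2+1$, conditioning on all summands except $v_l$ gives $\mathbb P(f+v\notin\mathcal G_{p,k})\le1/l$. So this probability is zero. □

*Proof of Theorem 3.* Let $f$ satisfy either hypothesis of the theorem. We prove the following claim by induction on $n$.

*If $p\in\mathcal D$ has all scales at least $n$, and $\mathrm S[(p,q)]f=\mathrm S[(p,q)]\tilde f$ for all $q\in\mathcal D_{<n}$, then the Fourier transforms of $\mathrm U[p]f$ and $\mathrm U[p]\tilde f$ agree a.e. on $\Omega_{<n}$.*

For $n=1$, divide by $\hat h_{\rm out}$. Now let $p$ satisfy the assumptions for $n+1$. The claim for $n$ gives agreement on $\Omega_{<n}$. Let $\operatorname{sc}(\lambda)=n$, and put $g=\mathrm W[(p,\lambda)]f$ and $\tilde g=\mathrm W[(p,\lambda)]\tilde f$. By condition 2 of Definition 2, the spectrum of $g-\tilde g$ lies in $\{\langle\omega,\nu_\lambda\rangle\ge c_\lambda\}$.

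The claim for $n$ also applies to the path $(p,\lambda)$. So the Fourier transforms of $|g|$ and $|\tilde g|$ agree on $\Omega_{<n}\supset\Omega_\lambda-\Omega_\lambda$, and Lemma 4 gives $|g|=|\tilde g|$. Lemma 6 then gives $g=\tilde g$, by case (a) if $f\in\mathcal G$ and by case (b) under the other hypothesis. Dividing by $\hat h_\lambda$ extends the agreement to $\Omega_\lambda$, which completes the induction.

The case $p=\emptyset$ is (2). The genericity statements are Lemma 8. □

## 4. WEAK STABILITY OF THE INVERSE

Completeness implies a qualitative converse of (1). As in [3], let $\mathrm T_\tau f:=f(\cdot-\tau(\cdot))$.

**Theorem 9** (Weak inverse stability)**.** *Consider a descending frame and $f\in\mathcal G$. If $(f_k)$ is bounded in $L^2(\mathbb R^d)$ and $\mathrm E_2(\mathrm S[\mathcal D]f_k-\mathrm S[\mathcal D]f)\to0$, then $\hat f_k\to\hat f$ in $L^2$ of every compact set. Moreover, for $C^1$ maps $\tau_k$ whose Jacobians have operator norm at most $1/2$,*
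$$\mathrm E_2(\mathrm S[\mathcal D]\mathrm T_{\tau_k}f-\mathrm S[\mathcal D]f)\to0\quad\Longleftrightarrow\quad\|\mathrm T_{\tau_k}f-f\|_2\to0 .$$

Thus, for a generic signal, the sufficient condition used in [3] to prove weak deformation stability is also necessary.

*Proof.* Let a subsequence of $(f_k)$ converge weakly to $\tilde f$. Along it, the convolutions with each filter converge pointwise and boundedly. By dominated convergence, so do all features. Hence $\mathrm S[\mathcal D]\tilde f=\mathrm S[\mathcal D]f$, and $\tilde f=f$ by Theorem 3. So the whole sequence $g_k:=f_k\star h_\lambda$ converges pointwise to $f\star h_\lambda$.

Let $K$ be a Schwartz function with $\hat K=1$ on $\Omega_\lambda$. Condition 1 at the lowest scale shows that $0\in\Omega_{\rm out}$. Take a nonzero Schwartz function $\varphi_0\ge0$ with spectrum in $\Omega_{\rm out}$. For large $C$, the function $\varphi:=C\varphi_0\star(1+|\cdot|)^{-d-1}$ dominates $|K|$, so
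$$|g_k|=|g_k\star K|\le|g_k|\star\varphi .$$
The right-hand side converges in $L^2$, because $|g_k|\star h_{\rm out}$ does and $|\hat\varphi|\le C'|\hat h_{\rm out}|$. The generalized dominated convergence theorem gives $g_k\to f\star h_\lambda$ in $L^2$. Finitely many bands cover any compact set, and the first assertion follows.

The operators $\mathrm T_{\tau_k}$ are uniformly bounded on $L^2$ and on $H^1$. Approximating $f$ by an $H^1$ function shows that the energy of $\mathrm T_{\tau_k}f$ outside a large frequency ball is small, uniformly in $k$. This proves "$\Rightarrow$". The reverse implication is (1). □

## 5. DESCENDING FRAMES FROM PARTITIONS OF UNITY

The uniform B-splines $\hat\varphi^{(n)}(\cdot-k)$, $k\in\mathbb Z$, of degree $n\ge1$ used in [3] have the bands $|\omega-k|<(n+1)/2$. Let $\hat h_{\rm out}$ be the sum of those with $|k|\le n$, and give the others the scale $|k|-n$. This frame is descending and half-overlapping.

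For analytic wavelets, let the bands of scale $k+1$ be $\pm\rho^k(1,B)$, $k\geq0$, and let $\Omega_{\rm out}=(-B/\rho,B/\rho)$. Such an admissible frame is descending if
$$1<\rho<B\le\rho/(\rho-1).$$
With two wavelets per octave, every $B\in(\sqrt2,\,2+\sqrt2\,]$ is allowed. If the last inequality is strict, the same holds in $\mathbb R^d$ for annuli covered by sufficiently narrow sectors. Definition 2 does not cover the dyadic case $\rho=2$, nor the uniform B-spline frame with a single spline as output filter.

### 5.1. The number of layers for a B-spline frame

Fix an integer $Q\ge4$. Let $1=t_1<t_2<\cdots$ be the integers of the form $j2^l$ with $1\le j\le2Q$ and $l\ge0$. Above $Q$, there are $Q$ of them per octave. The gap $t_{k+1}-t_k$ is a power of two, is at most $\max(1,t_k/Q)$, and equals the preceding gap or twice that gap. Hence
$$n_k:=t_{k+2}-t_k\in\{t_1,t_2,\dots\},\qquad 2\le n_k\le\max(2,\,2t_{k+1}/Q).\tag{8}$$

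For $k\ge2$, let $\beta_k$ be the linear B-spline of height one with knots $t_k-\frac12$, $t_{k+1}-\frac12$, $t_{k+2}-\frac12$. Put $\theta_k(\omega):=(\omega-t_k+\frac12)/n_k$, and split $\beta_k$ into three filters:
$$\hat h_{k,1}:=\tfrac12\beta_k,\qquad\hat h_{k,2}:=\tfrac12\theta_k\beta_k,\qquad\hat h_{k,3}:=\tfrac12(1-\theta_k)\beta_k .$$
Add their mirror images. Let $\hat h_{\rm out}$ be the trapezoid that equals $1$ on $[-\frac32,\frac32]$ and has the band $(-\frac52,\frac52)$.

These functions are continuous, compactly supported, and piecewise polynomial, so the filters are integrable. They form a nonnegative partition of unity with at most six nonzero terms at each point. The frame is therefore admissible with $A=1/6$. By (8), it is descending, with $k$ as the scale.

We apply the network to 1-periodic signals and take norms over one period. Convolution with $h$ multiplies the $j$-th Fourier coefficient by $\hat h(j)$, and (1) remains valid. Let $X_R$ be the space of real 1-periodic signals with frequencies $|j|<R$, and let $P_R$ be the projection onto it. Then $\dim X_R=2R-1$, whereas each feature consists of five real numbers. Let $\mathcal P_m$ be the set of all paths of length at most $m$.

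**Theorem 10** (Depth hierarchy)**.** *For every $m\ge1$, there is a constant $C=C(m)$ with the following properties. Let $Q\ge4$, let $R\ge4$ be one of the numbers $t_k$, and let $f$ be uniformly distributed in the unit ball of $X_R$.*

*(a) If $R\le2(Q/2)^m$ and $0<\delta<1$, then with probability at least $1-\delta$,*
$$\|f-\tilde f\|_2\le(Q/\delta)^C\,\mathrm E_2\big(\mathrm S[\mathcal D\cap\mathcal P_m]f-\mathrm S[\mathcal D\cap\mathcal P_m]\tilde f\big)\qquad\text{for all }\tilde f\in X_R .$$

*(b) If $J\ge\log_2R$ and $R\ge CQ^mJ^{m+1}$, then with probability at least $1-2^{-R}$, there is an $\tilde f$ in the unit ball of $X_R$ with*
$$\|f-\tilde f\|_2>\tfrac12,\qquad\mathrm E_2\big(\mathrm S[\mathcal P_m]f-\mathrm S[\mathcal P_m]\tilde f\big)\le2^{-J}.$$

The bound in (a) is global: $\tilde f$ need not be close to $f$. Letting $\delta\to0$ shows that $\lceil\log(R/2)/\log(Q/2)\rceil$ layers determine almost every signal of $X_R$.

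To compare consecutive depths, fix $m$, let $Q$ be large, and let $R$ be the largest $t_k\le2(Q/2)^{m+1}$. With $m+1$ layers, a typical signal has a condition number polynomial in $Q$. With $m$ layers, its condition number is at least $\exp(cQ^{1/(m+1)})$ for some $c=c(m)>0$, although infinitely many features are available.

### 5.2. Proof of the depth hierarchy

We begin with (a). We write $x\lesssim y$ if $x\le(Q/\delta)^Cy$ for some $C$ that depends only on $m$. Thus $R\lesssim1$. On periodic functions with frequencies at most $R$ in modulus, the $L^2$, $L^\infty$, and $C^1$ norms are equivalent in this sense. Each frequency response is $\gtrsim1$ at the integers of its band.

Define a tree $\mathcal T$ of paths, together with numbers $R_p$, as follows. The root is $\emptyset$, with $R_\emptyset=R$. The children of $p$ are the paths $q=(p,(k,a))$ with $k\geq2$, $t_{k+2}\le R_p$, and $a\in\{1,2,3\}$. For them we set $R_q=n_k$.

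By (8), every $R_p$ belongs to $\{t_1,t_2,\dots\}$. So $\Omega_{\rm out}$ and the bands of the children of $p$ cover the integers $0\le j<R_p$. Also, $R_q\le\max(2,2R_p/Q)$, and $p$ has no children if $R_p<4$. Hence $\mathcal T\subset\mathcal D\cap\mathcal P_m$ and $|\mathcal T|\lesssim1$.

Let $Y_k$ be the complex span of the $e_j$ with $t_k\le j<t_{k+2}$. With $z=e^{2\pi ix}$, write $g\in Y_k$ as $z^{t_k}G(z)$, where $\deg G<n_k$. Put
$$G^\#(z):=z^{n_k-1}\,\overline{G(1/\bar z)},\qquad\mu(g):=\min\Big\{|G(0)|,\ \min_{|z|\le1}\max\big(|G(z)|,|G^\#(z)|\big)\Big\}.$$
On the unit circle, $|G|=|G^\#|=|g|$. In particular, $|g|\ge\mu(g)$ everywhere.

**Lemma 11.** *Let $t_{k+2}\le R$, and let $g\in Y_k$ satisfy $\|g\|_2\le1$ and $\mu(g)\gtrsim1$. Then the derivative at $g$ of the map $Y_k\to X_{n_k}$, $g\mapsto P_{n_k}|g|$, has a right inverse of norm $\lesssim1$.*

*Proof.* Write $n=n_k$. The derivative is the composition of $v\mapsto y:=\operatorname{Re}(\bar gv)\in X_n$ and $y\mapsto P_n(y/|g|)$. The second map is self-adjoint on $X_n$ and bounded below by $1/\|g\|_\infty$.

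For the first map, we use Carleson's corona theorem in the following form [14, Chapter VIII]. If $G_1,G_2$ are analytic and bounded by $1$ on the unit disc, and $\max(|G_1|,|G_2|)\ge\varepsilon$ there, then $A_1G_1+A_2G_2=1$ for analytic functions $A_1,A_2$ bounded by $C_0\varepsilon^{-C_0}$. Here $C_0$ is an absolute constant.

After rescaling, we obtain $A_1G+A_2G^\#=1$ with $|A_1|,|A_2|\lesssim1$. Write $v=z^{t_k}V$, and put
$$Z:=GV^\#+G^\#V,\qquad\Phi:=A_1V-A_2V^\# .$$
Then $V=G\Phi+A_2Z$. On the circle, $Z=2z^{n-1}y$ and $\operatorname{Re}(V/G)=y/|g|^2$, so $\|\operatorname{Re}\Phi\|_2\lesssim\|y\|_2$. As $\Phi$ is bounded and analytic, $\|\Phi-i\operatorname{Im}\Phi(0)\|_2\le\sqrt2\|\operatorname{Re}\Phi\|_2$. Therefore
$$\|v-i\operatorname{Im}\Phi(0)\,g\|_2\lesssim\|y\|_2 .$$
So $\|v\|_2\lesssim\|y\|_2$ on the real orthogonal complement of $ig$. This complement has real dimension $2n-1=\dim X_n$, which proves the lemma. □

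**Lemma 12.** *There is an $\varepsilon\gtrsim1$ such that, with probability at least $1-\delta$, we have $\mu(\mathrm W[p]f)\ge\varepsilon$ for all nonempty $p\in\mathcal T$.*

*Proof.* We successively choose $\varepsilon_1,\dots,\varepsilon_m\gtrsim1$ such that the event
$$\mathcal E_l:=\{\|f\|_2\le1,\ \ \mu(\mathrm W[p]f)\ge\varepsilon_{|p|}\text{ for all }p\in\mathcal T\text{ with }1\le|p|\le l\}$$
has probability at least $1-l\delta/m$. This holds for $l=0$. Suppose that it holds for $l-1$, and fix $p\in\mathcal T$ of length $l$ ending in band $k$.

*Step 1: a small-ball estimate.* The map $\mathrm W[p]:X_R\to Y_k$ is a composition of filters $X_{R_q}\to Y_{k'}$ and maps as in Lemma 11. The filters have right inverses of norm $\lesssim1$, since $t_{k'+2}\le R_q$. So at each $f\in\mathcal E_{l-1}$, the derivative of $\mathrm W[p]$ has a right inverse of norm $\lesssim1$. On a ball of radius $\gtrsim1$ about such an $f$, the moduli in the earlier layers stay $\gtrsim1$. On this ball, $\mathrm W[p]$ is smooth, with first and second derivatives $\lesssim1$.

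Let $r\in\{2,4\}$. Let $\ell:Y_k\to\mathbb R^r$ be real-linear with norm $\lesssim1$ and a right inverse of norm $\lesssim1$. We claim that $F:=\ell\circ\mathrm W[p]$ satisfies
$$\mathbb P\big(f\in\mathcal E_{l-1},\ |F(f)|\le\eta\big)\lesssim\eta^r\qquad\text{for all }\eta>0.\tag{9}$$

Use orthonormal coordinates on $X_R$, and let $D=2R-1$. By the Cauchy–Binet formula, at each point of $\mathcal E_{l-1}$ some $r\times r$ submatrix of the Jacobian of $F$ has an inverse of norm $\lesssim1$. Split $\mathcal E_{l-1}$ into at most $D^r$ pieces accordingly.

For one piece, fix the other $D-r$ coordinates and cover the resulting slice by $\lesssim1$ cubes of a sufficiently small side length $\gtrsim1$. On each cube that meets the piece, the bound on the second derivatives gives $|F(f_1)-F(f_2)|\gtrsim\|f_1-f_2\|_2$. So the part of that cube where $|F|\le\eta$ has measure $\lesssim\eta^r$. Now integrate over the fixed coordinates. The volume of the unit ball of $\mathbb R^{D-r}$ is at most $D^2$ times that of the unit ball of $\mathbb R^D$, and (9) follows.

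*Step 2: nets.* Let $G$ belong to $g=\mathrm W[p]f$. Both $G$ and $G^\#$ have Lipschitz constants $\lesssim1$ on the closed disc. All events below are intersected with $\mathcal E_{l-1}$.

Apply (9) to $\ell(g)=G(z)$, for $z=0$ and for $z$ in an $\eta$-net of the unit circle. For $\eta<1$, the probability that $|G(0)|\le\eta$ or $\min_{|z|=1}|G|\le\eta$ is then $\lesssim\eta$. Fix $\eta\gtrsim1$ such that it is at most $\delta/(2m|\mathcal T|)$. Outside this event, $|G|\ge\eta/2$ on a fixed annulus $\varrho\le|z|\le1$ with $1-\varrho\gtrsim1$.

For $|z|\le\varrho$, take $\ell(g)=(G(z),\overline{G^\#(z)})\in\mathbb C^2$, and put $\zeta=z^{n_k-1}$. If only the lowest and highest coefficients $c_0,c_1$ of $G$ are nonzero, then $\ell(g)=(c_0+\zeta c_1,\ \bar\zeta c_0+c_1)$. This map has determinant $1-|\zeta|^2\ge1-\varrho$. So (9) applies with $r=4$.

Using an $\eta'$-net of $O(\eta'^{-2})$ points, the probability that $\max(|G|,|G^\#|)\le\eta'$ somewhere in $|z|\le\varrho$ is $\lesssim\eta'^2$. Fix $\eta'\gtrsim1$ such that it is at most $\delta/(2m|\mathcal T|)$.

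Put $\varepsilon_l=\min(\eta/2,\eta')$ and sum over $p$. This completes the induction, and $\varepsilon=\min_l\varepsilon_l$ works. □

*Proof of Theorem 10.* (a) Let $f$ satisfy the conclusion of Lemma 12, and put $\Delta:=\mathrm E_2(\mathrm S[\mathcal T]f-\mathrm S[\mathcal T]\tilde f)$.

Every Fourier coefficient of $\tilde f\star h_\lambda$ is bounded by the mean of $|\tilde f\star h_\lambda|$, which is the mean of $\mathrm S[(\lambda)]\tilde f$. Together with $\mathrm S[\emptyset]\tilde f$, this gives
$$\|\tilde f\|_2\lesssim\mathrm E_2(\mathrm S[\mathcal T]\tilde f)\le1+\Delta .$$
The assertion follows if $\Delta\gtrsim1$. We may thus assume that $\Delta\le(Q/\delta)^{-C'}$ with $C'=C'(m)$ as large as we like, and that $\|\tilde f\|_2\lesssim1$.

We show by induction from the leaves to the root that
$$\|P_{R_p}(\mathrm U[p]f-\mathrm U[p]\tilde f)\|_2\lesssim\Delta,\qquad p\in\mathcal T.\tag{10}$$
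There are at most $m+1$ levels, so the exponent will depend only on $m$.

Let $u_j$ and $\tilde u_j$ be the Fourier coefficients of the real functions $\mathrm U[p]f$ and $\mathrm U[p]\tilde f$. The feature $\mathrm S[p]$ gives $|u_j-\tilde u_j|\le2\Delta$ for $|j|\le2$. This settles the leaves.

Now let $k\geq2$ and $t_{k+2}\le R_p$. Put $g_a=\mathrm U[p]f\star h_{k,a}$, and define $\tilde g_a$ likewise. Lemma 4 and (10) for the children of $p$ give
$$\big\||g_a|^2-|\tilde g_a|^2\big\|_\infty\lesssim\Delta,\qquad a=1,2,3 .$$
Since $|g_1|\gtrsim1$ and $\Delta$ is small, also $|\tilde g_1|\gtrsim1$. By the construction of the filters, $g_3=g_1-g_2$ and $n_kg_2=g_1'/(2\pi i)-(t_k-\frac12)g_1$. Therefore
$$|g_1|^2+|g_2|^2-|g_3|^2=2\operatorname{Re}(\bar g_1g_2)=\frac{2|g_1|^2}{n_k}\Big(\frac{(\arg g_1)'}{2\pi}-t_k+\frac12\Big),$$
and the same identity holds for the $\tilde g_a$. So the moduli of $g_1$ and $\tilde g_1$, and the derivatives of their phases, differ by $\lesssim\Delta$. Integrating over one period, we find a unimodular constant $\gamma_k$ with $\|\tilde g_1-\gamma_kg_1\|_\infty\lesssim\Delta$. Uniformly in $k$, this gives
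$$|\tilde u_j-\gamma_ku_j|\lesssim\Delta,\qquad t_k\le j<t_{k+2}.\tag{11}$$

With $\gamma_1:=1$, the estimate (11) also holds for $k=1$. For $k\geq2$, the frequency $t_k$ occurs in (11) both for $k-1$ and for $k$, and $|u_{t_k}|\ge\mu(g_1)\gtrsim1$. Hence $|\gamma_k-\gamma_{k-1}|\lesssim\Delta$. Adding at most $R$ such differences yields $|\gamma_k-1|\lesssim\Delta$. Together with (11), this proves (10). The case $p=\emptyset$ is the assertion.

(b) Put $M=4\sqrt m\,R\,2^J$, and call a filter *high* if its band lies in $\{|\omega|\ge M\}$. The modulus does not increase the absolute value of the derivative. So for $f$ in the unit ball of $X_R$ and every $l$,
$$\sum_{|p|=l}\|(\mathrm U[p]f)'\|_2^2\le\|f'\|_2^2\le(2\pi R)^2,\qquad\text{hence}\qquad\sum_{|p|=l}\ \sum_{\lambda\text{ high}}\|\mathrm U[(p,\lambda)]f\|_2^2\le\frac{R^2}{M^2}.$$
Group the paths of $\mathcal P_m$ that contain a high filter according to their initial segment up to the first such filter. By (1), their features have total norm at most $\sqrt m\,R/M=2^{-J-2}$.

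Since $J\ge\log_2R$, only $O_m(QJ)$ filters are not high. The remaining features therefore form a vector in the unit ball of $\mathbb R^{D'}$ with $D'=O_m((QJ)^m)$. Partition this ball into at most $2^{(J+4)D'}$ cells of diameter at most $2^{-J-1}$. If $C$ is large enough, there are at most $2^{R-1}$ cells. Two signals whose vectors lie in the same cell have feature distance at most $2^{-J}$.

Call $f$ *exceptional* if there is no $\tilde f$ as asserted. The exceptional signals of one cell lie within distance $1/2$ of each other, so they have probability at most $2^{-(2R-1)}$. Summing over the cells gives the bound $2^{-R}$. □

**Remark 13.** *The proof of (b) uses only the upper frame bound, the boundedness of $\Omega_{\rm out}$, and the fact that $O(Q\log M)$ filters have a band that meets $[-M,M]$. No other filter shapes with these properties can improve the order $Q^m$ by more than logarithmic factors.*

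## 6. RELATION TO PRIOR WORK

The architecture goes back to [1, 2], and we took the idea of using B-spline partitions of unity from [3]. Energy decay was studied in [5, 6, 7]. Energy conservation for all Parseval frames whose low-pass filter does not vanish at the origin was proved in [8]. A logarithmic relation between depth and bandwidth appears at the level of energy in [5, 7, 15]. None of these results implies that different signals have different features.

Frequency-decreasing paths are used in [9, 10] because they carry most of the energy. Andén and Mallat [10] counted the significant coefficients of each order, and this count is the starting point of Theorem 10(b). They also inverted the network numerically, layer by layer, and identified the deconvolution in the last layer as the main source of error. Mallat and Waldspurger [16] proved uniqueness and continuity of the inverse for one layer of Cauchy wavelets, given the moduli before averaging. Completeness for collections of Haar scattering transforms, a different architecture, is treated in [17]. To our knowledge, neither completeness of the frequency-decreasing features with a bandlimited output filter nor a depth threshold for their stable inversion was known.

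Several of our tools are classical. Lemma 4 adapts Beurling's argument [12]. Reconstruction from half-overlapping magnitudes, as in Lemma 6(b), is in the spirit of [18]. Polarization followed by the propagation of relative phases, as in Theorem 10(a), is a known strategy in phase retrieval [19]. The main additional work lies in handling arbitrarily small overlaps and in showing that the signals inside the network are nondegenerate (Lemmas 6(a), 7, 8, 11, and 12).

Our depth theorem concerns periodic signals in one dimension. We do not know whether the exponent $C(m)$ in Theorem 10(a) can be taken linear in $m$.
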